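# Minimax Time Series Prediction with the Random Projection Filter Bank

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sharp analysis of the Random Projection Filter Bank (RPFB) for predicting a bounded time series whose conditional mean is a stable linear filter of its past. The known error bound is of order $T^{-1/3}$, up to logarithms, plus a discrepancy term that does not vanish even for independent data. For the same estimator and the same processes, we remove the discrepancy. The error is governed by the total energy $N$ of the innovations, and its leading term is of order $(\log T)/N$. No stationarity, mixing, or lower bound on the noise variance is assumed, and polylogarithmically many filters suffice. A matching lower bound shows that RPFB is asymptotically minimax, including the constant, when the true filter may have logarithmically many poles.

## 1 Introduction

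This paper determines how well the Random Projection Filter Bank (RPFB) of Farahmand et al. [2017] predicts the next value of a time series. RPFB passes the series through $n$ autoregressive filters with random poles and fits a linear readout. Its main guarantee bounds the error at the last time step by $\tilde O(T^{-1/3})$ plus the discrepancy of Kuznetsov and Mohri [2015]. Its authors left open when the discrepancy is small. As we shall see, it is of constant order even for coin tosses.

Fast rates are known under other assumptions. Goldenshluger and Zeevi [2001] obtain order-optimal bounds for stationary Gaussian autoregressions with exponentially decaying coefficients. Sharp risk expansions exist for stationary series with independent innovations [Shibata, 1980; Ing and Wei, 2003], and for predicting an independent copy of a stationary, weakly dependent series [Jirak and Köstenberger, 2024]. Lai and Wei [1983] allow martingale noise with conditional variance bounded away from zero, and prove consistency. Online methods [Anava et al., 2013; Ghai et al., 2020] control a cumulative loss, which does not bound the error at a prescribed time. Brock and Nagler [2026] replace the discrepancy with a notion of oracle drift, for risks taken under marginal laws. We know of no earlier fast rate at a prescribed time for a series whose noise law may depend arbitrarily on time and history, and may vanish for long periods.

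The first contribution of this work is such a guarantee (Theorem 1). The main new step is that boundedness itself forces the series to forget its past, provided that time is measured by accumulated innovation energy (Section 4.2). We also show that the filter approximation error decays exponentially in $\sqrt n$, up to a logarithm (Section 4.1).

The second contribution is the exact asymptotic minimax risk, which RPFB attains (Theorem 2).

## 2 Prediction from Time Series Data

Let $X_1,\dots,X_{T+2}$ be real random variables, with $T\ge2$. Put $\mathcal F_t=\sigma(X_{1:t})$, and $X_t=0$ for $t\le0$. We identify a filter with its impulse response $h=(h_k)_{k\ge0}$, so that $h(X_{1:t})=\sum_kh_kX_{t-k}$. For $0<\varepsilon_0<1$, $\rho=1-\varepsilon_0$, $M\in\mathbb N$ and $\Lambda>0$, let
$$\mathcal H=\Big\{h:\ h_k=\sum_{i=1}^Mw_iz_i^k\in\mathbb R,\ \ w_i,z_i\in\mathbb C,\ \ |z_i|\le\rho,\ \ \|w\|_2\le\Lambda\Big\}.$$
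Our only assumption on the process is that of Farahmand et al. [2017].

**Assumption A1.** Almost surely $|X_t|\le B$ for all $t$, and there is $h^*\in\mathcal H$ with $\mathbb E[X_{t+1}|\mathcal F_t]=h^*(X_{1:t})$ for $1\le t\le T+1$.

Under A1, length alone does not make a series informative. If $X_1=\dots=X_T=0$ and $X_{T+1}=\pm B$, the best forecast is $h_0^*X_{T+1}$, and the data reveal nothing about $h_0^*$. The following quantity takes the place of the sample size.

**Definition 1** (Innovation energy). Let $U_1=X_1$ and $U_{t+1}=X_{t+1}-h^*(X_{1:t})$. The innovation energy is the random variable
$$N=\frac1{B^2}\sum_{t=1}^{T+1}U_t^2 .$$

## 3 The Filter Bank Predictor

Draw $n\ge M$ poles $Z_1',\dots,Z_n'$ uniformly from the disc of radius $\rho$, independently of each other and of the series. Define
$$\tilde{\mathcal H}_\Lambda=\Big\{h^\alpha:\ h^\alpha_k=\operatorname{Re}\sum_{i=1}^n\alpha_i(Z_i')^k,\ \ \|\alpha\|_2\le\Lambda\Big\}.$$
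Taking the real part pairs each pole with its conjugate. Our results hold whether $\alpha$ ranges over $\mathbb R^n$ or $\mathbb C^n$. The estimator is
$$\hat h'\in\operatorname*{argmin}_{h\in\tilde{\mathcal H}_\Lambda}\sum_{t=1}^T|h(X_{1:t})-X_{t+1}|^2,\qquad \hat h=\mathsf{Tr}_B[\hat h'],\tag{1}$$
where $\mathsf{Tr}_B$ clips the output to $[-B,B]$. We study the error
$$\mathcal E=|\hat h(X_{1:T+1})-h^*(X_{1:T+1})|^2 .$$
Since $|h^*(X_{1:t})|\le B$, clipping never increases an error, and $\mathcal E\le4B^2$.

**Definition 2** (Discrepancy; after Kuznetsov and Mohri, 2015). Write $L_t(h)=\mathbb E[|h(X_{1:t})-X_{t+1}|^2|\mathcal F_t]$ and $\Delta(h)=L_{T+1}(h)-\frac1T\sum_{t\le T}L_t(h)$. Let $\Delta$ and $\bar\Delta$ be the suprema of $\Delta(h)$ and $|\Delta(h)|$ over the clipped members of $\tilde{\mathcal H}_\Lambda$.

With its best choice of $n$, Theorem 1 of Farahmand et al. [2017] reads
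$$\mathcal E\le\frac{cB^2\Lambda^{4/3}\log^3(T)\sqrt{\log(1/\delta)}}{\varepsilon_0^2\,T^{1/3}}+2\Delta\tag{2}$$
with probability at least $1-\delta$.

*Remark 1.* In (2), $\Delta$ has to be read as $\bar\Delta$. Take independent fair signs up to time $T/2$ and zeros afterwards. Then $h^*=0$ and $\Delta\le-\frac12+o(1)$, so the right side of (2) is eventually negative.

## 4 Theoretical Guarantees

This section states the two main results and then proves them. Given $\delta\in(0,\frac12]$, set
$$K=\sqrt M\max\{1,\Lambda\},\qquad K_n=\sqrt n\max\{1,\Lambda\},$$
$$\ell=\log\frac{eTK_n}{\varepsilon_0\delta},\qquad q=\Big\lfloor\frac14\sqrt{\frac{n}{M+\log(4n/\delta)}}\Big\rfloor .$$

**Theorem 1.** *There are absolute constants $c_1,c_2$ such that, under Assumption A1, the estimator (1) satisfies the following with probability at least $1-\delta$.*

*(a) For any choice of $n\ge M$,*
$$\mathcal E\le c_2B^2\Big[\frac{\ell^2}{\varepsilon_0T}+\frac{K_n^2\rho^{2q}}{\varepsilon_0^2}\Big]+2\bar\Delta .$$

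*(b) If $n\ge c_1(M+\ell)\ell^2/\varepsilon_0^2$, then*
$$\mathcal E\le c_2B^2\Big[\frac{\ell\log(1/\delta)}{\varepsilon_0N}+\frac{K^6\ell^{15}}{\varepsilon_0^{12}N^2}\Big].$$

To compare with (2), fix $M,\Lambda,\varepsilon_0,\delta$. A bank of $O(\log^3T)$ filters meets the condition in (b). Any larger bank of size polynomial in $T$ gives the same rates, including the bank used in (2). Part (a) then improves $T^{-1/3}$ to $(\log^2T)/T$.

Part (b) is the main statement. It has no discrepancy, and it gives $\mathcal E=O((\log T)/T)$ whenever $N$ is of order $T$. It tends to zero even if $N$ is only $\log^8T$. Its leading term depends on $\Lambda$ and $n$ only logarithmically. We have not optimized the exponents in the $N^{-2}$ term.

For the second result, define the risk of a possibly randomized predictor $f$ at energy level $\nu$ by
$$\mathcal R_\nu(f)=\sup\ \mathbb E\big[|f(X_{1:T+1})-h^*(X_{1:T+1})|^2\,\mathbf 1\{N\ge\nu\}\big],$$
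where the supremum is over all processes satisfying A1.

**Theorem 2.** *Fix $B,\Lambda,\varepsilon_0$ and $c\in(0,1)$. Let $T\to\infty$, and let $\nu,M,n$ depend on $T$ so that $1<\nu\le cT$, $n\ge M\log^4T$ and $\log n=o(\log\nu)$. With $p_\nu=\frac{\log\nu}{2\log(1/\rho)}$,*
$$(1-o(1))\frac{B^2\min\{M,p_\nu\}}{\nu}\ \le\ \inf_f\mathcal R_\nu(f)\ \le\ \mathcal R_\nu(\hat h)\ \le\ (1+o(1))\frac{B^2p_\nu}{\nu}.$$

For $M\ge p_\nu$, the minimax risk is therefore
$$(1+o(1))\,\frac{B^2\log\nu}{2\nu\log\frac1{1-\varepsilon_0}},$$
and (1) attains it without knowing $\nu$. For smaller $M$, the theorem gives optimality up to a logarithmic factor. Constants of this form are familiar from the estimation of analytic functions in Gaussian noise [Golubev et al., 1996].

In the proofs we rescale to $B=1$. The letter $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm. We have $|h_k^*|\le\sqrt M\Lambda\rho^k\le K\rho^k$, and $|h_k|\le K_n\rho^k$ for $h\in\tilde{\mathcal H}_\Lambda$. Put
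$$R=\frac{c_0K^2\ell^5}{\varepsilon_0^4},\qquad d=\Big\lceil\frac{\log(6K_n\sqrt{TR}/\varepsilon_0)}{\log(1/\rho)}\Big\rceil\le\frac{C\ell}{\varepsilon_0},$$
where the absolute constant $c_0\ge1$ is fixed in Lemma 5. The choice of $d$ gives
$$\sum_{k\ge d}|h_k-h_k'|\le\frac1{3\sqrt{TR}}\qquad\text{for }h,h'\in\tilde{\mathcal H}_\Lambda\cup\{h^*\}.\tag{3}$$

Let $\sigma_1^2=0$, and $\sigma_t^2=\mathbb E[U_t^2|\mathcal F_{t-1}]\le1$ for $t\ge2$. For an integer interval $I$, write $V_I=\sum_{t\in I}\sigma_t^2$. We set $U_t=0$ outside $[1,T+1]$. Note that $|U_t|\le2$ and $N\le6T$. For $t\ge2$, $U_t$ is conditionally centered and lies in an interval of length 2. Hoeffding's lemma thus gives
$$\mathbb E[e^{\lambda U_t}|\mathcal F_{t-1}]\le e^{\lambda^2/2}.\tag{4}$$

### 4.1 Filter Approximation Guarantee

Farahmand et al. [2017] replace each true pole by its nearest random pole, and Singh et al. [2026] give Monte Carlo bounds for the associated kernel. Exponential rates are known for designed poles with unconstrained weights [Li et al., 2025]. Here all random poles are used together to reproduce an initial segment of the impulse response with small weights. The sampling argument is that of Cohen et al. [2013].

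**Lemma 3.** *Let $j\ge1$. With probability at least $1-je^{-n/(16j^2)}$, the following holds for all $\kappa>0$. For every real $h$ with $|h_k|\le\kappa\rho^k$, there is $\alpha\in\mathbb R^n$ with $\|\alpha\|\le2j\kappa/\sqrt n$ and $h_k^\alpha=h_k$ for all $k<j$.*

*Proof.* Let $b_0=1$ and $b_k=\sqrt{2(k+1)}$ for $k\ge1$. Put $\varphi(z)=(b_k\operatorname{Re}(z/\rho)^k)_{k<j}$. Integration in polar coordinates gives $\mathbb E\varphi(Z_i')\varphi(Z_i')^\top=I$. Also $\|\varphi(Z_i')\|^2\le\sum_{k<j}b_k^2\le2j^2$.

By Lemma 8 in the appendix, $\sum_i\varphi(Z_i')\varphi(Z_i')^\top\succeq\frac n2I$ with the stated probability. The vector $y=(b_kh_k\rho^{-k})_{k<j}$ has $\|y\|^2\le2j^2\kappa^2$. Hence the least-norm solution of $\sum_i\alpha_i\varphi(Z_i')=y$ has $\|\alpha\|^2\le4j^2\kappa^2/n$. ∎

Take $j=q$ and $\kappa=\sqrt M\Lambda$. With probability at least $1-\delta/4$, there is $h^\circ\in\tilde{\mathcal H}_\Lambda$ such that
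$$h_k^\circ=h_k^*\ \ (k<q),\qquad\|h^\circ-h^*\|_1\le2K_n\rho^q/\varepsilon_0.\tag{5}$$
For $q=0$ we take $h^\circ=0$. In all upper bounds below, we condition on poles for which (5) holds.

*Remark 2.* The exponent must depend on $\sqrt{n/M}$. Take $h_k^*=\sqrt M\Lambda\rho^k$, $j=\lceil4\sqrt{n/M}\rceil$ and $P(z)=\sum_{k<j}(k+1)(z/\rho)^k$. Then $\kappa:=P(\rho)=\mathbb E|P(Z_i')|^2\ge8n/M$. With probability at least $\frac12$ we have $\sum_i|P(Z_i')|^2\le2n\kappa$. In that case, for all $\|\alpha\|\le\Lambda$,
$$\sum_{k<j}(k+1)\rho^{-k}(h_k^*-h_k^\alpha)\ge\sqrt M\Lambda\kappa-\Lambda\sqrt{2n\kappa}\ge\tfrac12\sqrt M\Lambda\kappa .$$
So $\|h^*-h^\alpha\|_\infty\ge\frac12\sqrt M\Lambda\rho^j$. In particular, the approximation bound underlying (2) cannot be uniform in $M\le n$.

*Remark 3.* The discrepancy does not vanish for independent fair signs. As $n\to\infty$, Lemma 3 with $j=\lfloor n^{1/3}\rfloor$ approximates the four filters $(\pm\frac12,\pm\frac12,0,\dots)$ within $o(1)$ in $\ell_1$. One of them outputs 1 at time $T+1$, and the mean squared output of each tends to $\frac12$. Hence $2\Delta\ge1-o(1)$ in probability as $n,T\to\infty$, while trivially $\mathcal E\le1$.

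### 4.2 Statistical Guarantee

#### 4.2.1 Memory of a Bounded Series

Identify a sequence $f$ with the power series $\sum_kf_k\zeta^k$. Let $A(\zeta)=1-\zeta h^*(\zeta)$ and $\psi=1/A$, so that $X_t=(\psi*U)_t$ for $t\le T+1$. Assumption A1 allows $A$ to have zeros on or inside the unit circle, so $\psi$ need not decay. Define
$$v=\frac{300K^2}{\varepsilon_0^4},\qquad m=\min\Big\{j\ge1:\ \frac1j\sum_{k<j}\psi_k^2\le\frac1v\Big\},$$
with $m=\infty$ if the set is empty. The next lemma shows that the memory of the series is of order at most $m$. It also shows that fewer than $m$ consecutive steps carry little energy, however large $m$ is.

**Lemma 4.** *(a) If $m<\infty$, the norm $\|f\|_*=\sum_k|f_k|e^{k/m}$ satisfies $\|\psi\|_*\le m$ and $\|(\rho^k)_k\|_*\le3/\varepsilon_0$.*

*(b) If $I\subset[1,T+1]$ is an interval with $|I|<m$, then $\mathbb P\{V_I>4jv\log(eT)\}\le e^{-j}$ for every integer $j\ge1$.*

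*Proof.* (a) Since $\psi_0=1$, we have $m\ge v\ge2/\varepsilon_0$. Thus $\rho e^{1/m}\le e^{-\varepsilon_0/2}\le1-\varepsilon_0/3$, which gives the second claim.

By Cauchy–Schwarz, $\sum_{i<m}|\psi_i|\le m/\sqrt v$. The numbers $b_k=\sum_{i\le k}|\psi_i|\rho^{k-i}$ therefore satisfy $\sum_{k<m}b_k\le m/(\varepsilon_0\sqrt v)$. Choose $k<m$ with $b_k\le1/(\varepsilon_0\sqrt v)$, and let $p(\zeta)=\sum_{i\le k}\psi_i\zeta^i$. Then $Ap=1-f$, where $f_j=0$ for $j\le k$ and
$$|f_j|=\Big|\sum_{i\le k}\psi_ih^*_{j-1-i}\Big|\le Kb_k\rho^{j-k-1}\qquad(j>k).$$
It follows that $\|f\|_*\le3eKb_k/\varepsilon_0\le3e/\sqrt{300}<\frac12$. The norm is submultiplicative and $\psi=p/(1-f)$. So $\|\psi\|_*\le2\|p\|_*\le2em/\sqrt v\le m$.

(b) As $\sigma_1=0$, we may assume $I=(a,b]$ with $a\ge1$. For $t\in I$, boundedness and the orthogonality of martingale differences give
$$1\ge\operatorname{Var}(X_t|\mathcal F_a)=\sum_{s=a+1}^t\psi_{t-s}^2\,\mathbb E[\sigma_s^2|\mathcal F_a].$$
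Divide by $b-t+1$ and sum over $t\in I$. The coefficient of $\mathbb E[\sigma_s^2|\mathcal F_a]$ becomes
$$\sum_{t=s}^b\frac{\psi_{t-s}^2}{b-t+1}\ge\frac1{b-s+1}\sum_{k\le b-s}\psi_k^2>\frac1v,$$
because $b-s+1<m$. Hence $\mathbb E[V_{(a,b]}|\mathcal F_a]\le\mu:=v\log(eT)$.

The same bound holds with $a$ replaced by any time in $[a,b]$, and so by any stopping time in that range. We iterate it as in Khasminskii's lemma. When the running sum of the $\sigma_s^2$ first exceeds $4j\mu$, it is at most $4j\mu+1$. To exceed $4(j+1)\mu$ it must gain more than $3\mu$. By Markov's inequality, this has conditional probability at most $1/3$. Induction on $j$ finishes the proof. ∎

#### 4.2.2 Empirical Covariance of the Innovations

Let $W=m\lceil10\ell\rceil$, which is deterministic. When $W<T$, put $T'=T+1-W$ and $\mathbf u_t=(U_t,\dots,U_{t-W+1})^\top$, and define
$$G=\sum_{t=1}^T\mathbf u_t\mathbf u_t^\top,\quad S=\sum_{t=1}^TU_{t+1}\mathbf u_t,\quad S'=\sum_{t=1}^{T'-1}U_{t+1}\mathbf u_t,\quad N'=\sum_{t=1}^{T'}U_t^2 .$$
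Both $S'$ and $N'$ are $\mathcal F_{T'}$-measurable, while $\mathbf u_{T+1}$ consists of the innovations after time $T'$.

**Lemma 5.** *If $c_0$ is large enough, there is an event $\Omega$ of probability at least $1-\delta/8$ on which the following holds. If $W\ge T$, then $N\le R$. If $W<T$ and $N\ge4R$, then*
$$\|\mathbf u_{T+1}\|^2=N-N'\le R,\quad\|S-S'\|\le R,\quad\|S\|\le\sqrt{NR},\quad\|G-NI\|\le\sqrt{NR}.\tag{6}$$

*Proof.* Let $\eta_s$ be martingale differences with $|\eta_s|\le4$ and conditional variances at most $4\sigma_s^2$. For a fixed interval $I\subset[1,T+1]$, Lemma 9 and a union bound over the values of $\lceil V_I\rceil$ give
$$\Big|\sum_{s\in I}\eta_s\Big|\le C(\sqrt{\ell V_I}+\ell)\tag{7}$$
outside an event of probability $e^{-20\ell}$. A bounded uncentered term at $s=1$ only changes $C$. We shall use (7), and Lemma 4(b) with $j=\lceil20\ell\rceil$, at most $100T^5$ times in all. Let $\Omega$ be the event that none of these uses fails. Its probability is at least $1-\delta/8$.

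*Local energy.* An interval of length at most $W+1$ is a union of at most $C\ell$ intervals shorter than $m$. By Lemma 4(b), every such interval has $V_I\le\bar v:=Cv\ell^3$. Applying (7) to $U_s^2-\sigma_s^2$ gives, for all intervals,
$$\sum_{s\in I}U_s^2\le2V_I+C\ell,\qquad V_I\le2\sum_{s\in I}U_s^2+C\ell.\tag{8}$$
So $N\le C\bar v$ if $W\ge T$, and $N-N'\le C\bar v$ if $W<T$. Assume from now on that $W<T$ and $N\ge4R$.

*Local Fourier sums.* Apply (7) to $U_s\cos s\omega$ and $U_s\sin s\omega$, for $\omega$ in a grid of mesh $T^{-3}$ in $[0,2\pi]$. The sums are $CT^2$-Lipschitz in $\omega$. Therefore
$$\sup_\omega\Big|\sum_{s\in I}U_se^{is\omega}\Big|\le\beta:=C\sqrt{\ell\bar v}\qquad\text{whenever }|I|\le W.\tag{9}$$

*Autocovariances.* Let $a_s(\omega)=\sum_{j=1}^WU_{s-j}\cos j\omega$ and $\Phi_I(\omega)=\sum_{s\in I}U_sa_s(\omega)$. The weights $a_s(\omega)$ are predictable. On the event (9), they are unchanged by clipping at $\pm\beta$.

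Apply (7) to $U_s\mathsf{Tr}_\beta[a_s(\omega)]/\beta$ on the same grid, for $I_0=[1,T+1]$ and $I_1=(T',T+1]$. Each $\Phi_I$ is $CT^3$-Lipschitz. Using (8), we obtain
$$\|\Phi_{I_0}\|_\infty\le C\beta\sqrt{\ell N},\qquad\|\Phi_{I_1}\|_\infty\le C\beta\sqrt{\ell\bar v}.$$
The cosine coefficients of $\Phi_{I_0}$ and $\Phi_{I_1}$ are the entries of $S$ and $S-S'$. By Parseval's identity, $\|S\|\le\sqrt2\|\Phi_{I_0}\|_\infty$ and $\|S-S'\|\le\sqrt2\|\Phi_{I_1}\|_\infty$.

Finally, $\bar G=\sum_{t\ge1}\mathbf u_t\mathbf u_t^\top$ is a Toeplitz matrix with symbol $N+2\Phi_{I_0}$. Thus $\|\bar G-NI\|\le2\|\Phi_{I_0}\|_\infty$. The vectors $\mathbf u_t$ with $t>T$ involve only innovations in $I_1$, so (9) gives
$$0\le g^\top(\bar G-G)g\le\|g*(U\mathbf 1_{I_1})\|^2\le\beta^2\|g\|^2 .$$
All claims follow once $R$ is a sufficiently large multiple of $\ell^2\bar v$. ∎

#### 4.2.3 Error at the Last Time Step

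Assume $W<T$ and $q\ge d$, and let $\Omega_1=\Omega\cap\{N\ge4R\}$. Write $[f]_W$ for the first $W$ entries of a sequence $f$. Define
$$g(h)=[(h-h^*)*\psi]_W,\qquad\mathcal K=\{g(h):h\in\tilde{\mathcal H}_\Lambda\}.$$
The set $\mathcal K$ is compact and convex, and it is deterministic given the poles.

By Lemma 4(a), both $\psi$ and $(h-h^*)*\psi$ have $\|\cdot\|_*$-norm at most $6K_nT/\varepsilon_0$. Their entries from index $W$ onwards thus have $\ell_1$-norm at most $6K_nTe^{-10\ell}/\varepsilon_0$. Consequently, for $t\le T+1$ and $h\in\tilde{\mathcal H}_\Lambda$,
$$|(h-h^*)(X_{1:t})-\langle g(h),\mathbf u_t\rangle|\le T^{-9},\qquad|X_t-\langle[\psi]_W,\mathbf u_t\rangle|\le T^{-9}.\tag{10}$$
On $\Omega_1$ we have $G\succeq\frac N2I$. The second inequality in (10) then gives $\frac N2\|[\psi]_W\|^2\le4T$. By Young's inequality, on $\Omega_1$,
$$\|f\|_1\le\frac1{3\sqrt{TR}}\quad\Longrightarrow\quad\|[f*\psi]_W\|\le\frac1{\sqrt{NR}}.\tag{11}$$

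The estimator depends on the same innovations that enter its final forecast. We separate the two by deleting a last block of data, a standard device for stationary series (cf. Ing and Wei, 2003). Here the block may contain most of the sample, but it contains little of the energy.

**Proposition 6.** *There are random variables $\Gamma\ge0$ and $\Xi$, with $\mathbb Ee^{\lambda\Xi}\le e^{\lambda^2/2}$ for all real $\lambda$, such that on $\Omega_1$*
$$\sqrt{\mathcal E}\le|\Xi|\,\Gamma+CR^{3/2}/N.\tag{12}$$
*Moreover, let $\mathcal G\subset\mathbb R^W$ be a deterministic subspace of dimension at most $D$, where $D\ge1$. Let $\tau_{\mathcal G}=\max_{g\in\mathcal K}\operatorname{dist}(g,\mathcal G)$. For every $x\ge1$, the inequality*
$$\Gamma\le\Big(1+2\sqrt{R/N}\Big)\frac{\sqrt D+6\sqrt x}{\sqrt N}+2\sqrt R\,\tau_{\mathcal G}\tag{13}$$
*holds on $\Omega_1$ outside an event of probability $Ce^{-x}\log T$.*

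*Proof.* Let $\bar s=S'/N'$, and let $\bar g$ be the Euclidean projection of $\bar s$ onto $\mathcal K$. Put $\Gamma=\|\bar g\|$ and $\Xi=\langle\bar g,\mathbf u_{T+1}\rangle/\Gamma$. In both quotients, $0/0=0$. Since $\bar g$ is $\mathcal F_{T'}$-measurable, iterating (4) gives the moment bound for $\Xi$.

The rest of the proof takes place on $\Omega_1$. Let $g^\circ=g(h^\circ)$. By (3), (5) and (11), $\|g^\circ\|\le(NR)^{-1/2}$. From (6) and the nonexpansiveness of projections,
$$\|\bar s\|\le2\sqrt{R/N},\qquad\Gamma\le\|\bar s\|+\|g^\circ\|\le3\sqrt{R/N},\qquad\|G-N'I\|\le\tfrac32\sqrt{NR}.$$

*The estimator is close to $\bar g$.* Let $Q(g)=\sum_{t=1}^T(\langle g,\mathbf u_t\rangle-U_{t+1})^2$ and $\hat g=g(\hat h')$. By (1) and (10), $\sqrt{Q(\hat g)}\le\sqrt{Q(\bar g)}+2T^{-8}$. Since $Q(\bar g)\le CN$ and $N\le6T$, this implies $Q(\hat g)\le Q(\bar g)+C/N$. With $z=\hat g-\bar g$,
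$$Q(\hat g)-Q(\bar g)=z^\top Gz+2N'\langle\bar g-\bar s,z\rangle+2\langle(G-N'I)\bar g-(S-S'),z\rangle .$$
The middle term is nonnegative by the variational inequality for projections. Hence $\frac N2\|z\|^2\le11R\|z\|+C/N$, and so $\|z\|\le CR/N$. Together with (10) and $\|\mathbf u_{T+1}\|\le\sqrt R$, this proves (12).

*Reduction to $\mathcal G$.* Let $P$ be the orthogonal projection onto $\mathcal G$, and let $\tau=\tau_{\mathcal G}+(NR)^{-1/2}$. The inequality $\langle\bar g-\bar s,g^\circ-\bar g\rangle\ge0$ gives
$$\Gamma^2\le\langle\bar s,\bar g\rangle+\langle\bar g-\bar s,g^\circ\rangle\le\Gamma(\|P\bar s\|+\tau)+2\tau\|\bar s\|.$$
Also $\sqrt{2\tau\|\bar s\|}\le\tau\sqrt R+N^{-1/2}$. Therefore
$$\Gamma\le\|P\bar s\|+\tau+\sqrt{2\tau\|\bar s\|}\le\|P\bar s\|+2\sqrt R\,\tau_{\mathcal G}+3N^{-1/2}.\tag{14}$$

*The projected noise.* Apply Lemma 10 to the vectors $P\mathbf u_t\in\mathcal G$, $t<T'$, once for each $\lambda=2^j\sqrt{D/(2x)}$ with $0\le j\le\lceil\log_2(9T)\rceil$. The total failure probability is at most $Ce^{-x}\log T$.

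By (6), the Gram matrix of these vectors has norm at most $\kappa=N+\sqrt{NR}\le9T$. Choose $j$ with $\kappa\le2^j<2\kappa$. Then
$$\|PS'\|^2\le(\lambda+\kappa)\Big(\frac{D\kappa}\lambda+2x\Big)\le\kappa\big(D+2x+3\sqrt{2Dx}\big)\le\kappa\big(\sqrt D+3\sqrt x\big)^2.$$
Finally, $\sqrt\kappa/N'\le\sqrt\kappa/(N-R)\le(1+2\sqrt{R/N})/\sqrt N$. Substituting in (14) gives (13). ∎

### 4.3 Finite Sample Error Bound

*Proof of Theorem 1(a).* Given (5), this is a standard least-squares argument. Let $a=2K_n\rho^q/\varepsilon_0$ and $\mathbf U=(U_2,\dots,U_{T+1})$. Let $f,f^\circ\in\mathbb R^T$ be the outputs of $\hat h'-h^*$ and $h^\circ-h^*$ at times $1,\dots,T$. By (1),
$$\|f\|^2\le Ta^2+2\langle f-f^\circ,\mathbf U\rangle .$$
Split $f-f^\circ=f_1+f_2$ into the contributions of the lags $k<d$ and $k\ge d$.

By (3), $\|f_2\|\le1$. By (4) and a union bound, $\max_{k<T}|\sum_{t\le T}X_{t-k}U_{t+1}|\le C\sqrt{T\ell}$ with probability at least $1-\delta/8$. On this event, (3) gives $|\langle f_2,\mathbf U\rangle|\le C$.

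The first $d$ coefficients of $\hat h'-h^\circ$ have squared norm at most $1/\lambda$, where $\lambda=\varepsilon_0/(4K_n^2)$. Apply Lemma 10 with this $\lambda$ to the vectors $(X_t,\dots,X_{t-d+1})$. The log-determinant is at most $d\log(1+T/\lambda)\le Cd\ell$. By Cauchy–Schwarz, with probability at least $1-\delta/8$,
$$\langle f_1,\mathbf U\rangle\le C\sqrt{d\ell}\,(\|f_1\|+1)\le C\sqrt{d\ell}\,(\|f\|+\sqrt Ta+2).$$
Hence $\|f\|^2\le C(d\ell+Ta^2)$.

For any predictor $h$, we have $L_t(h)=|h(X_{1:t})-h^*(X_{1:t})|^2+L_t(h^*)$. The terms $L_t(h^*)$ cancel in the inequality $\Delta(\hat h)-\Delta(\mathsf{Tr}_1[h^\circ])\le2\bar\Delta$. This leaves $\mathcal E\le\|f\|^2/T+a^2+2\bar\Delta$. ∎

*Proof of Theorem 1(b).* Since $\log(4n/\delta)\le2\ell$, the condition on $n$ implies $q\ge d$ when $c_1$ is large. If $N<4R$, then $\mathcal E\le4\le64R^3/N^2$. By Lemma 5, it remains to consider $W<T$ and the event $\Omega_1$.

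Let $\mathcal G$ be spanned by $[\zeta^k\psi]_W$ for $k<d$. By (3) and (11), $\tau_{\mathcal G}\le(NR)^{-1/2}$ on $\Omega_1$. Take $D=d$ and $x=C\ell$ in (13). This gives $\Gamma^2\le C\ell/(\varepsilon_0N)$ outside an event of probability $\delta/8$. Also $\Xi^2\le2\log(16/\delta)$ outside an event of probability $\delta/8$. The claim follows from (12).

The exceptional events in (5), in part (a), in Lemma 5 and in this proof have total probability less than $\delta$. ∎

*Remark 4.* The unknown $N$ in part (b) can be replaced by the observed residual sum of squares $\hat N=B^{-2}\sum_{t\le T}|\hat h'(X_{1:t})-X_{t+1}|^2$, at the cost of changing $c_2$. Indeed, comparing $\hat h'$ with $h^\circ$ gives $\sqrt{\hat N}\le\sqrt N+\frac13$, and the bound is trivial when $\hat N<1$.

### 4.4 Minimax Risk

#### 4.4.1 Upper Bound

The subspace used above has dimension of order $\log T$. The next lemma reduces this to order $\log\nu$ by treating the zeros of $A$ separately.

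**Lemma 7.** *Fix $1<r<1/\rho$. There is $C'=C'(r,\rho)$ such that, for every integer $j\ge1$, some deterministic subspace $\mathcal G\subset\mathbb R^W$ satisfies*
$$\dim\mathcal G\le j+C'\log(2K_n),\qquad\tau_{\mathcal G}\le(2K_n)^{C'}r^{-j}.$$

*Proof.* We let $C'$ change from line to line. Fix radii $r<r_1<r_2<r_3<1/\rho$. On $|\zeta|\le r_3$, the function $A$ and every $f=h-h^*$ with $h\in\tilde{\mathcal H}_\Lambda$ are bounded by $H=C'K_n\ge2$.

Let $a_1,\dots,a_J$ be the zeros of $A$ in $|\zeta|<r_2$, counted with multiplicity. Since $A(0)=1$, Jensen's formula gives $J\le\log H/\log(r_3/r_2)$. Write
$$A=bF,\qquad b(\zeta)=\prod_{i=1}^J\frac{r_2(\zeta-a_i)}{r_2^2-\bar a_i\zeta}.$$
In that disc, $F$ has no zeros, $|F|\le H$, and $|F(0)|\ge1$. Harnack's inequality for $\log(H/|F|)$ gives $|F|\ge H^{-C'}$ on $|\zeta|\le r_1$.

The average of $\log\big|s-|a_i|\big|$ over $s\in[r,r_1]$ is at least $-C'$. So there is $s\in[r,r_1]$ such that, on $|\zeta|=s$,
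$$|b(\zeta)|\ge\prod_i\frac{\big|s-|a_i|\big|}{2r_2}\ge e^{-C'J}.$$
On this circle, $|f/A|\le H^{C'}$.

By the residue theorem, $(f*\psi)_k$ equals $\frac1{2\pi i}\oint_{|\zeta|=s}(f/A)\zeta^{-k-1}d\zeta$ minus the residues at the enclosed zeros of $A$. The integral is at most $H^{C'}r^{-k}$ in modulus. As sequences in $k$, the residues are combinations of the $J$ sequences $k^la_i^{-k}$, where $l$ is less than the multiplicity of $a_i$. Let $\mathcal G$ be spanned by their real and imaginary parts and by the first $j$ unit vectors, all restricted to $W$ entries. ∎

*Proof of the upper bound in Theorem 2.* Take $\delta=T^{-2}$, so that $\ell=O(\log T)$. The hypotheses give $K_n,R=\nu^{o(1)}$ and $\log\log T=o(\log\nu)$. For large $T$ they also give $q\ge d$ and $\nu\ge4R$.

Failure of (5) or of $\Omega$ contributes at most $4T^{-2}$ to the risk. Let $E=\Omega\cap\{N\ge\nu\}$. This event is empty if $W\ge T$, so assume $W<T$.

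Fix $r\in(1,1/\rho)$. By Lemma 7, we can arrange $\tau_{\mathcal G}\le(\nu R)^{-1/2}$ with $D=(1+o(1))\frac{\log\nu}{2\log r}$. Then (13) shows that
$$\sqrt\nu\,\Gamma\mathbf 1_E\le(1+o(1))(\sqrt D+Y),$$
where $Y\ge0$ and $\mathbb P\{Y>8\sqrt x\}\le Ce^{-x}\log T$ for $x\ge1$. Thus $\|Y\|_{L^4}=O(\sqrt{\log\log T})=o(\sqrt D)$.

We also have $\|\Xi\|_{L^2}\le1$ and $\|\Xi\|_{L^4}\le C$. By (12) and Hölder's inequality,
$$\sqrt{\nu\,\mathbb E[\mathcal E\mathbf 1_E]}\le(1+o(1))\big(\sqrt D+C\|Y\|_{L^4}\big)+\frac{CR^{3/2}}{\sqrt\nu}=(1+o(1))\sqrt D .$$
All estimates are uniform over the processes. Let $T\to\infty$ and then $r\uparrow1/\rho$. ∎

#### 4.4.2 Lower Bound

We use the integration by parts behind the van Trees inequality [Gill and Levit, 1995], in a direction that depends on the last observations.

*Proof of the lower bound in Theorem 2.* Put
$$a=\frac{\log\nu}{\sqrt\nu},\qquad p=\min\Big\{M,\Big\lfloor\frac{\log(\Lambda/a)}{\log(1/\rho)}\Big\rfloor\Big\},\qquad r=(a/\Lambda)^{1/p}.$$
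For large $\nu$ we have $r\le\rho$ and $p=(1+o(1))\min\{M,p_\nu\}$.

*The processes.* For $\theta\in[-a,a]^p$, let $h^\theta_{k+jp}=\theta_kr^{jp}$, where $0\le k<p$ and $j\ge0$. The sequence $h_k^\theta r^{-k}$ is $p$-periodic and bounded by $\Lambda$. Its discrete Fourier expansion and Parseval's identity show that $h^\theta\in\mathcal H$, with poles at $r$ times the $p$-th roots of unity. Moreover, $\|h^\theta\|_1\le\eta:=pa/(1-r^p)$, and $p\eta\to0$. We can write
$$h^\theta(X_{1:t})=\langle\theta,x_t\rangle,\qquad(x_t)_k=\sum_{j\ge0}r^{jp}X_{t-k-jp}=X_{t-k}+o(1),$$
where the $o(1)$ is uniform.

Let $L=\lceil\nu/(1-\eta)^2\rceil$, which is eventually at most $T$. Set $X_t=0$ for $t\le T+1-L$. Afterwards, draw $X_{t+1}\in\{\pm1\}$ with conditional mean $\langle\theta,x_t\rangle$. Then A1 holds, and $N\ge L(1-\eta)^2\ge\nu$ surely.

*The Bayes risk.* Give $\theta$ the prior density $w(\theta)=\prod_ka^{-1}\cos^2(\pi\theta_k/(2a))$. It vanishes on the boundary, and its Fisher information is $\pi^2/a^2=o(\nu)$ per coordinate. The gradient in $\theta$ of the joint log-density of $(\theta,X_{1:T+1})$ is
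$$\Sigma=\nabla\log w(\theta)+\sum_{t=T+1-L}^T\frac{X_{t+1}x_t}{1+X_{t+1}\langle\theta,x_t\rangle}.$$
Let $y=(X_{T+1},\dots,X_{T+2-p})$. For any predictor $f$, integrate by parts in $\theta$, holding the data and any randomization fixed. This gives
$$\mathbb E\big[(f-\langle\theta,x_{T+1}\rangle)\langle y,\Sigma\rangle\big]=\mathbb E\langle y,x_{T+1}\rangle=(1+o(1))p.\tag{15}$$

Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma''$ consists of the last $p$ summands. Then $|\langle y,\Sigma''\rangle|\le Cp^2=o(\sqrt{p\nu})$. Given $\theta$, the summands are martingale differences with squared norm at most $(1+o(1))p$. Therefore $\mathbb E\|\Sigma'\|^2\le(1+o(1))p\nu$.

Conditionally on $(\theta,X_{1:T+1-p})$, the vector $\Sigma'$ is fixed, and each value of $y\in\{\pm1\}^p$ has probability at most $(1+\eta)^p2^{-p}$. Hence
$$\mathbb E\langle y,\Sigma'\rangle^2\le(1+\eta)^p\,\mathbb E\|\Sigma'\|^2\le(1+o(1))p\nu .$$
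So $\mathbb E\langle y,\Sigma\rangle^2\le(1+o(1))p\nu$. Cauchy–Schwarz in (15) now bounds the Bayes risk, and hence $\mathcal R_\nu(f)$, from below by $(1-o(1))p/\nu$. ∎

## 5 Conclusion

For bounded series with a stable linear conditional mean, the error of RPFB is controlled by the innovation energy, with no discrepancy term. A bank of polylogarithmic size attains the exact asymptotic minimax risk when the true filter may have logarithmically many poles.

Two questions remain. For fixed $M$, the bounds of Theorem 2 differ by a logarithmic factor. Our proof of forgetting also uses both boundedness and the linearity of the conditional mean, so unbounded or misspecified series require further ideas.

## A Auxiliary Results

The proofs use three published inequalities.

**Lemma 8** (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1). *Let $\varphi_1,\dots,\varphi_n\in\mathbb R^j$ be independent, with $\mathbb E\varphi_i\varphi_i^\top=I$ and $\|\varphi_i\|^2\le L$. Then $\sum_i\varphi_i\varphi_i^\top\succeq\frac n2I$ with probability at least $1-je^{-n/(8L)}$.*

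**Lemma 9** (Freedman, 1975). *Let $(\eta_s)$ be a finite martingale difference sequence with $|\eta_s|\le b$, and let $V$ be the sum of its conditional variances. For $x,y>0$,*
$$\mathbb P\Big\{\Big|\sum_s\eta_s\Big|\ge x,\ V\le y\Big\}\le2\exp\Big(-\frac{x^2}{2(y+bx)}\Big).$$

**Lemma 10** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $y_1,\dots,y_j$ be random vectors in a Euclidean space, with $y_t$ being $\mathcal F_t$-measurable. Let the adapted variables $U_{t+1}$ satisfy (4). Put $H=\sum_ty_ty_t^\top$ and $s=\sum_tU_{t+1}y_t$. For fixed $\lambda,x>0$, with probability at least $1-e^{-x}$,*
$$s^\top(\lambda I+H)^{-1}s\le\log\det(I+H/\lambda)+2x .$$
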